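\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\wt}{\widetilde}

\begin{document}
\title{The Optimality Gap of Approximate Message Passing\\ with Non-Gaussian Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Approximate message passing with side information (AMP-SI) inherits Bayes optimality from standard AMP when the side information (SI) is the signal plus Gaussian noise. We study how far this extends to other additive noise $W$, for i.i.d.\ Gaussian matrices, Gaussian measurement noise and bounded i.i.d.\ signals. Let $\Gamma(W)$ be the worst ratio between the prediction errors of AMP-SI and the Bayes estimator, over problems in which AMP without SI is Bayes-optimal at the given measurement rate and all higher rates, at every noise level.

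We determine $\Gamma(W)$ up to universal constants for every log-concave $W$. It is infinite for Laplace, logistic and uniform noise. If the negative log-density has curvature between $\alpha>0$ and $\beta$, then $\Gamma(W)\le\beta/\alpha$, and this is best possible for the class. Among densities with finite variance, finite divergence between translates and a nonvanishing characteristic function, only the Gaussians have $\Gamma(W)=1$. The lower bounds use priors and measurement rates constructed for the given noise.
\end{abstract}

\section{Introduction}

A signal recovery algorithm often holds a rough copy of the signal before any measurement is taken. We ask whether an algorithm that is optimal without such a copy can use it optimally. The measurements are
\[
y=Ax+z,
\]
where $A\in\R^{M\times N}$ has i.i.d.\ $\mathcal N(0,1/M)$ entries and $M/N\to\delta>0$. The entries of $z$ are i.i.d.\ Gaussian with variance $\Delta N/M$, where $\Delta>0$ is the \emph{noise level}. The signal $x$ and the side information (SI) $\wt x$ have i.i.d.\ entry pairs distributed as $(X,\wt X)$, with
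\[
\wt X=X+W .
\]
Throughout, $X$ is bounded and $W$ is independent of $X$ with density $p=e^{-\varphi}$. All distributions are known and do not depend on $N$. The letter $Z$ denotes an independent standard Gaussian variable.

\subsection{AMP-SI and State Evolution}

Ma, Zhou, Rush, Baron and Needell \cite{Ma} incorporate SI into approximate message passing (AMP) \cite{DMM,BM} through the denoiser $\eta_t(a,b)=\E[X\mid X+\lambda_tZ=a,\wt X=b]$. Their algorithm, AMP-SI, starts at $x^0=0$ and iterates
\[
r^t=y-Ax^t+\frac{r^{t-1}}{\delta}\big\langle\eta_{t-1}'(x^{t-1}+A^Tr^{t-1},\wt x)\big\rangle,
\qquad x^{t+1}=\eta_t(x^t+A^Tr^t,\wt x),
\]
where $\langle\cdot\rangle$ averages the entries of a vector. To describe its error, put $Y_s=\sqrt sX+Z$ and
\begin{align*}
m(s)&=\mmse(X\mid Y_s), & \Psi(s)&=s\,(\Delta+m(s)),\\
\wt m(s)&=\mmse(X\mid Y_s,\wt X), & \wt\Psi(s)&=s\,(\Delta+\wt m(s)).
\end{align*}
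State evolution (SE) sets $\lambda_t^{-2}=s_t$, where $s_0=\delta/(\Delta+\E X^2)$ and $s_{t+1}=\delta/(\Delta+\wt m(s_t))$.

Since $X$ is bounded, $\eta_t$ is bounded and is Lipschitz in its first argument, uniformly in the second. Hence the mean squared error of $x^{t+1}$ tends to $\wt m(s_t)$ as $N\to\infty$; see \cite[Thm.~14]{BMN}, as applied in \cite[Thm.~1]{Ma} and \cite{LRB}. The sequence $s_t$ increases to the smallest solution $s_A$ of $\wt\Psi(s)=\delta$. We compare
\[
\mathrm{MSE}=\wt m(s_A)\qquad\text{with}\qquad
\mathrm{MMSE}=\limsup_{N\to\infty}\frac1N\E\big\|x-\E[x\mid y,A,\wt x]\big\|^2
\]
through the ratio
\[
\rho=\frac{\Delta+\mathrm{MSE}}{\Delta+\mathrm{MMSE}}\ \ge 1 .
\]
This is the ratio of the errors in predicting a fresh measurement. Note that $\mathrm{MSE}\ge\rho\cdot\mathrm{MMSE}$. The algorithm is \emph{Bayes-optimal} if $\rho=1$. The same definitions apply to standard AMP, with the SI omitted.

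\subsection{Side Information and Bayes Optimality}

For Gaussian $W$, the fixed points of AMP-SI are fixed points of standard AMP at a higher measurement rate and the same $\Delta$ \cite{Baron,Ma}. Optimality therefore passes from AMP to AMP-SI. Ma et al.\ expect comparable optimality properties for other SI, and they observe that their argument depends on Gaussianity.

To measure how much of this inheritance survives, call a bounded prior \emph{admissible at rate $\delta$} if standard AMP is Bayes-optimal for it at every rate $\delta'\ge\delta$ and every noise level. Define the \emph{optimality gap} of the noise by
\[
\Gamma(W)=\sup\{\rho:\ \delta>0,\ \Delta>0,\ X\text{ admissible at rate }\delta\},
\]
where $\rho$ refers to AMP-SI. In this language, the result of \cite{Baron,Ma} is that $\Gamma(W)=1$ for Gaussian $W$. SI never increases the error of AMP, so a gap means that the Bayes estimator gains more from the SI than AMP-SI does.

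\subsection{Contributions and Organization}

We prove the following.
\begin{itemize}
\item For any noise density, $\Gamma(W)>1$ as soon as the finite values of the divergence between translates of $W$ fail to be exactly quadratic in the shift (Theorem~\ref{thm:lower}). Under regularity conditions, $\Gamma(W)=1$ characterizes Gaussian noise (Corollary~\ref{cor:gauss}).
\item If $0<\alpha\le\varphi''\le\beta$, then $\Gamma(W)\le\beta/\alpha$, and no smaller bound holds on this class (Theorem~\ref{thm:cond}).
\item For log-concave $W$, the gap is within universal constants of an explicit ratio that measures how far $\varphi$ is from a parabola (Theorem~\ref{thm:lc}).
\end{itemize}
For example, if $p(w)\propto\exp(-|w|^\gamma)$ with $\gamma\ge1$, then $\Gamma(W)=1$ for $\gamma=2$ and $\Gamma(W)=\infty$ for every other $\gamma$.

Section~\ref{sec:gap} discusses prior work and sets up our tools. Section~\ref{sec:general} treats general noise and Section~\ref{sec:lc} treats log-concave noise. Section~\ref{sec:future} describes what remains open. The longer supporting proofs are in the appendices.

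\section{AMP-SI versus the Bayes Estimator}\label{sec:gap}

\subsection{Prior Work}

The closest results are the Gaussian reduction of Baron et al.\ \cite{Baron} and Ma et al.\ \cite{Ma}, and the analysis of Gaussian SI between mini-batches by Manoel et al.\ \cite{Manoel}. Liu, Rush and Baron \cite{LRB} prove SE for general SI. Celentano, Montanari and Wu \cite{CMW} show that the SE error is a lower bound for general first-order methods with a fixed number of iterations.

The Bayes error without SI was established in \cite{RP,BMDK,BarMac,BKMMZ}. Nandy and Sen \cite{NS} treat network SI and prove that AMP is optimal when its fixed point minimizes the replica potential. That condition must be checked for each joint model. We know of no earlier bound on the gap, in either direction, in terms of a non-Gaussian SI noise alone.

Two of our main ingredients are borrowed. Very sparse two-point priors have nearly step-shaped error curves, as used by Reeves, Xu and Zadik \cite{RXZ}; we use such priors as building blocks. Our upper bounds use Lehmann's comparison of location experiments \cite{Lehmann}.

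\subsection{The Bayes Error}

We use the I-MMSE relation $\frac{d}{ds}I(X;Y_s)=m(s)/2$ \cite{GSV} and the identity $m'(s)=-\E[\Var(X\mid Y_s)^2]$ \cite{GWSV}. The latter gives
\begin{equation}\label{eq:slope}
s\,(sm(s))'=\E[V_s(1-V_s)],\qquad V_s=s\Var(X\mid Y_s).
\end{equation}
These identities also hold conditionally on SI. Define the potential
\[
P(s)=\int_1^s\big(\wt\Psi(t)-\delta\big)\frac{dt}{t},
\]
and let $s_-\le s_+$ be its smallest and largest global minimizers. Both solve $\wt\Psi(s)=\delta$, so they lie in $[\delta/(\Delta+\E X^2),\,\delta/\Delta]$.

\begin{lemma}\label{lem:bayes}
For bounded $X$ and any entrywise SI with values in $\R^d$, we have $\wt m(s_+)\le\mathrm{MMSE}\le\wt m(s_-)$. Hence $s_-/s_A\le\rho\le s_+/s_A$.
\end{lemma}

This is the expected extension of the replica formula. Appendix~\ref{app:bayes} derives it from the formula without SI. It confirms one reading of the expectation in \cite{Ma}: AMP-SI is Bayes-optimal whenever its own SE has a unique fixed point. For instance, if $X$ and $W$ are both log-concave, then the conditional version of $V_s$ is at most $1$ \cite{BL}, so $\wt\Psi$ is strictly increasing.

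\begin{lemma}\label{lem:gap}
(i) Let $0<t_1<t_2$ and suppose that $\delta_*:=\max_{[0,t_1]}\wt\Psi>\max_{[t_1,t_2]}\wt\Psi$. Then $\rho>t_2/t_1$ for all $\delta<\delta_*$ close enough to $\delta_*$.

(ii) If $X$ is admissible at rate $\delta$ and $\Psi(t)>\delta$, then $\Psi$ is nondecreasing on $[t,\infty)$.
\end{lemma}

\begin{proof}
(i) At $\delta=\delta_*$, the potential is nonincreasing on $(0,t_2]$ and strictly decreasing near $t_2$. All its minimizers therefore exceed $t_2$. By compactness this remains true for nearby $\delta$. For $\delta<\delta_*$ we also have $s_A<t_1$. Apply Lemma~\ref{lem:bayes}.

(ii) Otherwise there is $t_2>t$ with $\max_{[0,t_2]}\Psi>\max\{\delta,\Psi(t_2)\}$. Apply (i) without SI, with $t_1$ close to $t_2$. It gives a rate above $\delta$ at which AMP is not Bayes-optimal.
\end{proof}

\subsection{Our Approach: Mixtures of Two-Point Priors}

We need priors for which $\Psi$ increases and $\wt\Psi$ does not. The idea is that a rare spike is detected at a signal-to-noise ratio set by both its amplitude and its rarity, while the help it receives from the SI depends on its amplitude alone. We can therefore choose the two effects separately.

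For $a\ne0$, let
\[
\ell_a=\varphi(W+a)-\varphi(W)\in(-\infty,\infty].
\]
Note that $\E e^{-\ell_a}\le1$. Consider the unnormalized prior with mass $1$ at $a$ and mass $e^L$ at $0$, with squared errors integrated against this measure. Its minimum error is $a^2$ times the mean, given $X=a$, of the posterior probability of $0$.

Given $X=a$, the log-likelihood ratio of $(Y_s,\wt X)$ is $a^2s/2+a\sqrt sZ+\ell_a$. Let $\Lambda$ be an independent logistic variable, so $\Pr(\Lambda<v)=1/(1+e^{-v})$. The errors without and with SI are then
\begin{equation}\label{eq:two}
\begin{split}
m_{a,L}(s)&=a^2\Pr\big(a^2s/2+a\sqrt sZ+\Lambda<L\big),\\
\wt m_{a,L}(s)&=a^2\Pr\big(a^2s/2+a\sqrt sZ+\Lambda+\ell_a<L\big).
\end{split}
\end{equation}

Given a constant $\Delta_0>0$ and a measure $\pi$ on pairs $(a,L)$ with $a\neq0$, put
\[
G=\Delta_0+\int m_{a,L}\,d\pi,\qquad \wt G=\Delta_0+\int\wt m_{a,L}\,d\pi .
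\]
We call $(G,\wt G)$ a \emph{template} if $G(0)<\infty$ and $sG(s)-cs$ is nondecreasing on $[0,\infty)$ for some $c>0$. The next lemma turns a template into a single scalar prior.

\begin{lemma}\label{lem:real}
For every template, every $t<\infty$ and every $\zeta>0$, there are a bounded prior $X$ and numbers $\nu,\Delta>0$ such that $X$ is admissible at rate $\zeta/\nu$ and
\[
\big|\nu\wt\Psi(s)-s\wt G(s)\big|\le\zeta\qquad(0\le s\le t).
\]
\end{lemma}

Lemma~\ref{lem:real} is proved in Appendix~\ref{app:real}.

\section{General Noise Model}\label{sec:general}

\subsection{A Lower Bound on the Gap}

Let $D(a)=\E\ell_a$ be the Kullback--Leibler divergence of $W+a$ from $W$, and put
\[
\tau(a)=2D(a)/a^2\in(0,\infty].
\]
This is the precision of the SI as seen by a spike of amplitude $a$. For Gaussian noise it is constant.

\begin{theorem}\label{thm:lower}
Let $W$ have a density. If $a,b\ne0$ and $D(a),D(b)<\infty$, then
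\[
\Gamma(W)\ge\tau(b)/\tau(a).
\]
\end{theorem}

For Laplace, logistic and Student noise, $D$ is finite and $\tau(a)\to0$ as $a\to\infty$. In these cases $\Gamma(W)=\infty$.

\subsection{Proof of the Lower Bound}

We may assume $\tau(a)<\tau(b)$. Fix $1<r<\tau(b)/\tau(a)$ and write $a_1=a$, $a_2=b$. We build a template in which $sG(s)$ is almost flat on an interval, while the spikes being detected change from type $a_1$ to type $a_2$ along that interval.

\textbf{Profiles.} Choose $u_0\in(0,1)$ with $\tau(a_1)/u_0<\tau(a_2)/r$, and let $I=[u_0,r]$. There are smooth, strictly positive functions $\omega_1,\omega_2$ with $\omega_1+\omega_2=1$ such that $\bar\tau=\omega_1\tau(a_1)+\omega_2\tau(a_2)$ satisfies
\begin{equation}\label{eq:taubar}
\frac{\bar\tau(u_0)}{u_0}<\min_{1\le u\le r}\frac{\bar\tau(u)}{u}.
\end{equation}
Indeed, take $\omega_1$ close to $1$ at $u_0$ and close to $0$ on $[1,r]$.

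Let $k:\R\to[0,1]$ be smooth, supported in $[u_0/2,2r]$, and equal to $1$ exactly on $I$. Set
\[
f(u)=\exp\Big(-\int_1^uk(v)\frac{dv}{v}\Big),\qquad f_i(u)=\int_u^\infty\omega_i(v)|f'(v)|\,dv .
\]
Then $f=f(2r)+f_1+f_2$ and $f(u)=1/u$ on $I$. Also $(uf)'=(1-k)f$, which is positive off $I$.

Let $\chi$ be a smooth cutoff that equals $1$ near $I$ and has compact support in $\{k>0\}$. For a large parameter $S$, put
\[
\varepsilon_i=\frac{2}{a_i^2S},\qquad g_i(u)=f_i(u)-\varepsilon_i\chi(u)\,uf_i''(u),\qquad\Delta_0=f(2r)+S^{-3/2}.
\]
Since $f_i'<0$ on the support of $\chi$, each $g_i$ is nonincreasing for large $S$. Let $\pi$ be the sum over $i=1,2$ of the images of the measures $-g_i'(v)\,dv/a_i^2$ under $v\mapsto(a_i,v/\varepsilon_i)$. With $\xi_i=\sqrt{2\varepsilon_iu}\,Z+\varepsilon_i\Lambda$, formula \eqref{eq:two} gives
\begin{equation}\label{eq:G}
G(Su)=\Delta_0+\sum_i\E g_i(u+\xi_i),\qquad
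\wt G(Su)=\Delta_0+\sum_i\E g_i(u+\xi_i+\varepsilon_i\ell_{a_i}).
\end{equation}

\textbf{Without SI.} By the heat equation,
\[
\frac{d}{du}\E g_i(u+\xi_i)=\E(g_i'+\varepsilon_ig_i'')(u+\xi_i).
\]
The variable $\xi_i$ is symmetric. For $u\in[0,8r]$ it satisfies $\E\xi_i^2=2\varepsilon_iu+O(S^{-2})$ and $\E\xi_i^4=O(S^{-2})$. Taylor expansion therefore gives $\E g_i(u+\xi_i)=g_i+\varepsilon_iug_i''+O(S^{-2})$ in $C^1[0,8r]$. Hence, in the same norm,
\begin{equation}\label{eq:Gexp}
G(Su)=f(u)+S^{-3/2}+(1-\chi(u))\,u\sum_i\varepsilon_if_i''(u)+O(S^{-2}).
\end{equation}

We bound the derivative of $uG(Su)$ from below on three regions.
\begin{itemize}
\item On an open neighborhood of $I$ where $\chi=1$, it is at least $S^{-3/2}-O(S^{-2})$.
\item On the rest of $[0,8r]$, it is $(uf)'+O(1/S)$, and $(uf)'$ is bounded away from zero there.
\item For $u\ge8r$, Chernoff's bound with exponent $1/(2\varepsilon_i)$ gives $\Pr(u+\xi_i<2r)\le2e^{-u/(8\varepsilon_i)}$. As $g_i$ vanishes beyond $2r$, the derivative is $\Delta_0+o(1)$ uniformly.
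\end{itemize}
So $(G,\wt G)$ is a template for large $S$.

\textbf{With SI.} The variable $\ell=\ell_{a_i}$ is integrable and independent of $\xi_i$, and
\[
|g_i(v+\varepsilon_i\ell)-g_i(v)-\varepsilon_i\ell g_i'(v)|\le C\min\{\varepsilon_i|\ell|,\varepsilon_i^2\ell^2\}.
\]
The right side has mean $o(1/S)$ by dominated convergence. Moreover $\varepsilon_i\E\ell=\tau(a_i)/S$, and $f_i'=-\omega_i/u^2$ on $I$. From \eqref{eq:G} and \eqref{eq:Gexp}, uniformly on $I$,
\[
u\wt G(Su)=1-\frac{\bar\tau(u)}{Su}+o(1/S).
\]

By \eqref{eq:taubar}, we can fix $S$ so large that the value of $s\wt G(s)$ at $Su_0$ exceeds its maximum on $[S,Sr]$. Apply Lemma~\ref{lem:real} with $t=Sr$ and small $\zeta$. The resulting $\wt\Psi$ satisfies Lemma~\ref{lem:gap}(i) with $t_1=S$, $t_2=Sr$ and $\delta_*>\zeta/\nu$. Thus $\rho>r$ at a rate where the prior is admissible. Letting $r\uparrow\tau(b)/\tau(a)$ proves Theorem~\ref{thm:lower}. \qed

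\subsection{A Characterization of Gaussian Noise}

\begin{corollary}\label{cor:gauss}
Let $W$ have a density and finite variance.

(i) Suppose that $D(a)<\infty$ for all $a$ and that the characteristic function of $W$ has no real zero. Then $\Gamma(W)=1$ if and only if $W$ is Gaussian.

(ii) If $W$ is not Gaussian, then $\Gamma(W+\widehat\sigma Z)>1$ for all $\widehat\sigma>0$ with at most one exception.
\end{corollary}

Part (ii) covers SI that carries additional Gaussian noise, such as the pseudo-data of an earlier AMP run. The corollary is proved in Appendix~\ref{app:gauss}.

\section{Log-Concave Noise Model}\label{sec:lc}

\subsection{The Gap for Log-Concave Noise}

\begin{theorem}\label{thm:cond}
Let $0<\alpha\le\beta<\infty$. The supremum of $\Gamma(W)$ over all densities $e^{-\varphi}$ with $\varphi\in C^2(\R)$ and $\alpha\le\varphi''\le\beta$ equals $\beta/\alpha$.
\end{theorem}

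Now let $p$ be any log-concave density, taken upper semicontinuous. Translating or rescaling $W$ does not change $\Gamma(W)$, so we may normalize $p(0)=\max p=1$. Define
\[
q(w)=\frac{1+\varphi(w)}{1+w^2},\qquad\kappa(W)=\frac{\sup_wq(w)}{\inf_wq(w)}\in[1,\infty].
\]
Thus $\kappa(W)$ is finite exactly when $\varphi(w)$ is of order $w^2$ in both tails.

\begin{theorem}\label{thm:lc}
There are universal constants $c,C>0$ such that every log-concave $W$ satisfies
\[
c\,\kappa(W)\le\Gamma(W)\le C\,\kappa(W).
\]
If $\kappa(W)=\infty$, then for every $K>1$ there are $\delta,\Delta>0$ and a prior admissible at rate $\delta$ such that $\rho>K$ at every rate in $[\delta,K\delta]$.
\end{theorem}

The last statement applies to Laplace, logistic and uniform noise. It shows that the failure of AMP-SI need not be confined to a narrow window of rates.

\subsection{Proof of the Upper Bounds}

We need two lemmas. The first is Lehmann's comparison \cite{Lehmann}, specialized to squared error. Appendix~\ref{app:lehmann} includes its short proof.

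\begin{lemma}\label{lem:lehmann}
Let $W_2$ have a positive log-concave density, and let $W_1=T(W_2)$ with $T$ strictly increasing and $1$-Lipschitz. Then $\mmse(X\mid X+W_1)\le\mmse(X\mid X+W_2)$ for every bounded $X$ independent of $W_2$.
\end{lemma}

Gaussian SI of variance $1/\alpha$ changes $m(s)$ into $m(s+\alpha)$. Applied conditionally on $Y_s$, Lemma~\ref{lem:lehmann} therefore compares $\wt m$ with shifts of $m$.

\begin{lemma}\label{lem:upper}
Let $X$ be admissible at rate $\delta$, let $0<\alpha\le\beta$, and suppose that $\wt m(s)\le m(s+\alpha)$ for all $s$.

(i) If $\wt m(s)\ge m(s+\beta)$ for all $s$, then $\rho\le\beta/\alpha$.

(ii) If $D(a)\le\beta a^2/2$ for all $a$, then $\rho\le e^2\beta/\alpha$.
\end{lemma}

\begin{proof}
Let $t_0=s_A+\alpha$. Then $\Psi(t_0)\ge\delta t_0/s_A>\delta$. By Lemma~\ref{lem:gap}(ii), $\Psi$ is nondecreasing on $[t_0,\infty)$.

(i) We have
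\[
\delta(1+\alpha/s_A)\le\Psi(t_0)\le\Psi(s_++\beta)\le\delta(1+\beta/s_+),
\]
so $s_+/s_A\le\beta/\alpha$.

(ii) For $s<t$, the I-MMSE relation and the chain rule give
\[
\int_s^t(m-\wt m)=2I(\wt X;Y_t)-2I(\wt X;Y_s)\le2I(X;\wt X\mid Y_s)\le2\,\E D\big(X-\E[X\mid Y_s]\big)\le\beta m(s).
\]
The middle inequality bounds the mutual information by using the law of $\E[X\mid Y_s]+W$, given $Y_s$, as the reference output law. For $s\ge\max\{t_0,\beta\}$ it follows that
\begin{equation}\label{eq:window}
\int_s^{es}(\Delta+\wt m)\ \ge\ \Psi(s)-\beta m(s)\ \ge\ \Psi(t_0)(1-\beta/s).
\end{equation}

Put $s_*=\beta t_0/\alpha$. For $s>s_*$, the right side of \eqref{eq:window} exceeds $\Psi(t_0)s_A/t_0\ge\delta$, which means that $P(es)>P(s)$. Hence $s_+\le es_*$.

Now take $s=es_*$ in \eqref{eq:window}. The left side is at most $(e-1)s(\Delta+\wt m(s_+))$, and $\beta/s\le1/e$. Therefore
\[
\Delta+\wt m(s_+)\ge\frac{\Psi(t_0)}{e^2s_*}\ge\frac{\alpha}{e^2\beta}\cdot\frac{\delta}{s_A}.
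\]
Since $\delta/s_A=\Delta+\mathrm{MSE}$, Lemma~\ref{lem:bayes} finishes the proof.
\end{proof}

\textbf{Proof of Theorem~\ref{thm:cond}.} Caffarelli's contraction theorem \cite{Caf,Kol} states that the increasing map carrying $e^{-\varphi_2}$ to $e^{-\varphi_1}$ is $1$-Lipschitz if $\varphi_2''\le\gamma\le\varphi_1''$ for a constant $\gamma>0$. Apply it to the maps from $\mathcal N(0,1/\alpha)$ to $W$ and from $W$ to $\mathcal N(0,1/\beta)$. Lemma~\ref{lem:lehmann} gives $m(s+\beta)\le\wt m(s)\le m(s+\alpha)$, and Lemma~\ref{lem:upper}(i) gives $\Gamma(W)\le\beta/\alpha$.

For sharpness, take an even $\varphi$ in the class with $\varphi''=\beta$ on $[-R,R]$ and $\varphi''=\alpha$ outside $[-R-1,R+1]$. Since $\E\varphi'(W)=0$,
\[
\tau(a)=2\int_0^1(1-v)\,\E\varphi''(W+va)\,dv .
\]
For fixed $R$, this tends to $\alpha$ as $a\to\infty$, so $\Gamma(W)\ge\tau(1)/\alpha$ by Theorem~\ref{thm:lower}. Since $\E W^2\le1/\alpha$, we have $\tau(1)\to\beta$ as $R\to\infty$. \qed

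\textbf{Upper bound in Theorem~\ref{thm:lc}.} The function $\varphi$ is convex and nonnegative, with $\varphi(0)=0$. Integrating $e^{-\varphi}$ between $0$ and $w$ gives $1\ge|w|/(1+\varphi(w))$. Thus $p(w)\le e^{1-|w|}$, and
\begin{equation}\label{eq:lc}
|w|\le1+\varphi(w),\qquad
\Pr(\varphi(W)>k)\le\int\min\{e^{-k},e^{1-|w|}\}\,dw=(2k+4)e^{-k}.
\end{equation}
Write $q_-=\inf q\le1\le q_+=\sup q$, and assume $\kappa(W)<\infty$. We verify Lemma~\ref{lem:upper}(ii) with $\alpha=q_-/5$ and $\beta=Cq_+$.

Let $T$ be the increasing map carrying $Z$ to $W$. Consider $w=T(z)\ge0$; the other side is symmetric. Let $u=\Pr(W>w)$ and $r=u/p(w)$. For $v\ge0$, convexity shows that $\varphi(w+v)-\varphi(w)$ is at least $\varphi(v)$, and at least $v\varphi(w)/w$ when $w>0$. Hence $r\le1$ and $r\varphi(w)\le w$. Treating $\varphi(w)\le1$ and $\varphi(w)>1$ separately, we get $r^2\varphi(w)\le2/q_-$.

The Gaussian density at $z$ equals $\E[Z;Z>z]$, which is at most $u\sqrt{2\log(1/u)}$ by Jensen's inequality for the exponential. Dividing by $p(w)$,
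\[
T'(z)^2\le2r^2\big(\varphi(w)+\log(1/r)\big)\le5/q_- .
\]
Lemma~\ref{lem:lehmann} now gives $\wt m(s)\le m(s+q_-/5)$.

For $|a|\ge1$, we have $D(a)\le q_+(1+\E(W+a)^2)\le Cq_+a^2$. For $|a|\le1$ we use
\begin{equation}\label{eq:sym}
D(a)+D(-a)=\int\big(p(w)-p(w+a)\big)\big(\varphi(w+a)-\varphi(w)\big)\,dw .
\end{equation}
Convexity and $\varphi\le q_+(1+w^2)$ give $|\varphi'(w)|\le4q_+(1+|w|)$. Unimodality gives $\int|p'|=2$ and $\int|wp'|=1$. So \eqref{eq:sym} is at most $4q_+a^2\int(3+|w|)|p'|=28q_+a^2$, as required. \qed

\subsection{Proof of the Lower Bound}

Fix $a\ne0$ and $\theta\in(0,\frac12]$. Integrate \eqref{eq:two} against $e^{-\theta L}dL$, and divide by the finite constant $a^2\theta^{-1}\E e^{-\theta\Lambda}$. The errors without and with SI become exactly
\[
e^{-\mu s}\quad\text{and}\quad He^{-\mu s},\qquad\text{where}\quad
\mu=\tfrac12\theta(1-\theta)a^2,\quad H=\E e^{-\theta\ell_a}\le1 .
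\]
We call this mixture a \emph{mode} with exponent $\mu$.

\textbf{A mode that survives the SI.} For each $w$ with $q(w)<\infty$, there is a mode with $H\ge0.4$ and exponent at least $c/q(w)$.

If $|w|\ge10$, take $a=w/2$ and $\theta=1/(2+2\varphi(w))$. By \eqref{eq:lc} with $k=4$, we have $|W|\le5$ with probability at least $3/4$. On this event $W+a$ lies between $0$ and $w$, so $\ell_a\le\varphi(w)$. Thus $H\ge\frac34e^{-1/2}>0.4$ and $\mu\ge w^2/(32(1+\varphi(w)))$.

If $|w|<10$, then $q(w)\ge1/101$. Take $a=\theta=\frac12$, so that $\mu=1/32$. Since $p$ has total variation $2$, we get $H\ge\int\min\{p(v),p(v+a)\}\,dv\ge1-|a|=\frac12$.

\textbf{Modes that the SI removes.} For each $\zeta\in(0,1)$ there is $C_\zeta$, depending only on $\zeta$, with the following property. For every $w$ and every positive $\mu\ge C_\zeta/q(w)$, some mode with exponent $\mu$ has $H\le\zeta$.

Choose $k\ge1$ with $(2k+4)e^{-k}\le\zeta^2/4$. We may assume $|w|\ge2k+1$, because moving $w$ outward to this distance reduces $q(w)$ by at most a factor $1+(2k+1)^2$. Then $\varphi(w)\ge2k$ by \eqref{eq:lc}.

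Let $a$ have the sign of $w$, with $|a|\ge2|w|$. On the event $\varphi(W)\le k$, the point $W+a$ lies beyond $w$, so $\ell_a\ge\varphi(w)-k\ge\varphi(w)/2$. On the complement we use H\"older's inequality and $\E e^{-\ell_a}\le1$. Together these give
\[
H\le e^{-\theta\varphi(w)/2}+\zeta/2 .
\]
It suffices to arrange $\theta\varphi(w)\ge k$. If $\mu\ge w^2/2$, take $\theta=\frac12$ and $|a|=\sqrt{8\mu}$. Otherwise take $a=2w$ and solve $\theta(1-\theta)=\mu/(2w^2)$. Then $\theta\varphi(w)\ge\mu q(w)/4$, which is at least $k$ for a suitable $C_\zeta$.

\textbf{The template.} Let $\mu_1$ be the exponent of a surviving mode. Let $\mu_0>0$ be such that every exponent $\mu\ge\mu_0$ has a mode with $H\le\zeta$. By the last two steps, $\mu_1/\mu_0$ can be made at least $c_\zeta\kappa(W)$, and arbitrarily large if $\kappa(W)=\infty$. When $\mu_1>2\mu_0$, mix these modes to obtain
\[
G(s)=2\mu_0+\int_{\mu_0}^{\mu_1/2}e^{-\mu s}\,d\mu+\mu_1e^{-\mu_1s}.
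\]
Write $v=\mu_1s$. Since $(v-1)e^{-v/2}\le2e^{-3/2}<\frac12$,
\[
(sG(s))'=\mu_0(2-e^{-\mu_0s})+\mu_1e^{-v/2}\big(\tfrac12-(v-1)e^{-v/2}\big)\ge\mu_0 .
\]
So $(G,\wt G)$ is a template, and it satisfies
\begin{equation}\label{eq:bump}
0.4\,ve^{-v}\ \le\ s\wt G(s)\ \le\ 2\mu_0s+\zeta+ve^{-v}.
\end{equation}
Apply Lemma~\ref{lem:real} with the same $\zeta$ and with $t=\zeta/\mu_0$.

First take $\zeta=0.01$. By \eqref{eq:bump}, $\nu\wt\Psi(1/\mu_1)>0.13$, while $\nu\wt\Psi<0.12$ on $[4/\mu_1,t]$. If $\mu_1/\mu_0>400$, Lemma~\ref{lem:gap}(i) gives $\Gamma(W)\ge\mu_1/(400\mu_0)$. Otherwise this bound follows from $\Gamma(W)\ge1$. Hence $\Gamma(W)\ge c\,\kappa(W)$.

Finally, let $\kappa(W)=\infty$ and $\zeta=1/(100K)$. Consider any rate $d/\nu$ with $1/(10K)\le d\le1/10$. The prior is admissible at this rate, and $s_A<1/\mu_1$. For $s\le K/\mu_1<t$, \eqref{eq:bump} gives
\[
\nu\big(P(t)-P(s)\big)\le1-(d-4\zeta)\log\frac ts\le1-\frac{0.06}{K}\log\frac{\zeta\mu_1}{K\mu_0}.
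\]
This is negative once $\mu_1/\mu_0$ is large. Then $s_->K/\mu_1$, so $\rho>K$ at all these rates. This completes the proof of Theorem~\ref{thm:lc}. \qed

\begin{remark}
The accuracy in Lemma~\ref{lem:real} is arbitrary. All our examples can therefore be made admissible at any prescribed fraction of the rate where AMP-SI fails. If the class $J$ of each entry (Appendix~\ref{app:real}) is known to both algorithms, then AMP without $\wt x$ is Bayes-optimal at every rate and noise level, and the same gaps hold. In the other direction, the upper bounds use the optimality of AMP only at the given noise level.
\end{remark}

\section{Challenges and Future Work}\label{sec:future}

We have determined the worst-case loss of AMP-SI on admissible priors up to constants for each log-concave noise, and exactly for each curvature class. Three limitations remain.

First, our priors are multiscale mixtures, and the construction chooses the measurement rate, which may be very small. We do not determine the gap at a prescribed rate or for a prescribed prior such as the Bernoulli--Gaussian. Second, the lower bounds concern AMP-SI, and we make no claim about all polynomial-time algorithms.

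Third, we do not know whether Corollary~\ref{cor:gauss}(i) holds without the condition on the characteristic function. Take $p(w)\propto\exp(-w^2/2-c\cos w)$, with $c>0$ chosen so that $\E\cos W=0$. Then $D(a)=a^2/2$ although $W$ is not Gaussian, and Theorem~\ref{thm:lower} gives no information.

\appendix
\section{Proof of Lemma~\ref{lem:bayes}}\label{app:bayes}

Rescale the model to $y=\Phi x+z$, where $\Phi$ has $\mathcal N(0,1/N)$ entries and $z$ has $\mathcal N(0,\Delta)$ entries. Put $h(s)=\frac12[\Delta s-\delta-\delta\log(\Delta s/\delta)]$. For every bounded i.i.d.\ prior, the replica formula \cite[Thm.~3]{BarMac}, \cite[Thm.~1]{BKMMZ} states that
\begin{equation}\label{eq:replica}
\frac1NI(x;y\mid\Phi)\to\min_{s>0}\{I(X;Y_s)+h(s)\}.
\end{equation}
We first show that \eqref{eq:replica} also holds with both mutual informations conditioned on the SI.

\textbf{Finite SI.} Let the SI be $U\in\{1,\dots,n\}$. Apply \eqref{eq:replica} to $X'=X+RU$, with observations $y'$ and $Y_s'$. For large $R$, the variable $X'$ determines $U$, so
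\[
I(x';y'\mid\Phi)=I(u;y'\mid\Phi)+I(x;y\mid u,\Phi),\qquad I(X';Y_s')=I(U;Y_s')+I(X;Y_s\mid U).
\]
As $R\to\infty$, $I(U;Y'_s)$ tends to the entropy $H(U)$, uniformly for $s$ bounded away from $0$. Also $h(s)\to\infty$ as $s\to0$. It thus suffices to show that $\limsup_NH(u\mid y',\Phi)/N\to0$ as $R\to\infty$.

Let $\widehat u$ minimize $\|y'-R\Phi v\|$ over $v\in\{1,\dots,n\}^N$. With probability tending to $1$,
\[
R\|\Phi(\widehat u-u)\|\le2\|\Phi x+z\|\le C\sqrt N .
\]
If $v$ differs from $u$ in at least $\epsilon N$ places, then $\Phi(v-u)$ has i.i.d.\ Gaussian entries of variance at least $\epsilon$. It satisfies the same bound with probability at most $(C'/(R\sqrt\epsilon))^M$. For large $R$, a union bound over the $n^N$ choices shows that $\widehat u$ has fewer than $\epsilon N$ errors with probability tending to $1$. Fano's inequality gives the claim.

\textbf{General SI.} Let $U$ be a finite quantization of $\wt X$, and fix $S>(1+\sqrt\delta)^2/\Delta$. Conditioning on $\wt x$ instead of $u$ lowers the mutual information by $I(\wt x;y\mid u,\Phi)$.

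When $\|\Phi\|^2\le\Delta S$, the vector $y$ can be simulated from $N$ scalar observations of the form $Y_S$. The opposite event has exponentially small probability, and on it the information is at most $CN\|\Phi\|^2$. Hence
\[
I(\wt x;y\mid u,\Phi)\le N\,I(\wt X;Y_S\mid U)+o(N).
\]
The scalar terms differ by at most $I(\wt X;Y_S\mid U)$ for $s\le S$, and this range contains all minimizers. That quantity tends to $0$ as the quantization is refined. This proves the conditional form of \eqref{eq:replica}, whose objective is $P/2$ plus a constant.

\textbf{The error.} Add the observation $g=\sqrt\gamma\,x+z'$, with $z'$ standard Gaussian. Let $\mathcal D_j$ consist of $\wt x$ and the first $j$ rows of $(\Phi,y)$. Let $E_j(\gamma)$ be the minimum error per entry given $(\mathcal D_j,g)$. The conditional formula with SI $(\wt x,g)$ and the chain rule give
\[
\frac1NI(x;y,g\mid\wt x,\Phi)\to i(\gamma):=\min_s\{I(X;Y_{s+\gamma}\mid\wt X)+h(s)\}.
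\]
The left side is concave in $\gamma$, with derivative $E_M(\gamma)/2$. By the envelope theorem, $i'(0+)=\wt m(s_+)/2$. Comparing with chords, we get
\begin{equation}\label{eq:chord}
\liminf_NE_M(0)\ge\wt m(s_+)\ge\limsup_NE_M(\gamma)\qquad(\gamma>0).
\end{equation}
The first inequality is the required lower bound.

For the upper bound we add one measurement at a time, as in \cite{RP}. Fix $\delta'<\delta$ and let $M'=\lfloor\delta'N\rfloor$. By the chain rule,
\[
\sum_{j=M'}^{M-1}I(g;y_{j+1}\mid\mathcal D_j,\Phi_{j+1})\le I(g;x)\le C\gamma N .
\]
So some term is $O(\gamma)$, with a constant independent of $N$. For this $j$, let $Q_1$ and $Q_0$ be the conditional laws of $y_{j+1}$ given $(\mathcal D_j,\Phi_{j+1})$, with and without $g$.

The squared difference of their means has expectation $E_j(0)-E_j(\gamma)$. It is also at most $\|Q_1-Q_0\|_1\int v^2\,d(Q_0+Q_1)(v)$. Cauchy--Schwarz, Pinsker's inequality and $\E y_{j+1}^4\le C$ then give $E_j(0)-E_j(\gamma)=O(\sqrt\gamma)$. Therefore
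\[
E_M(0)\le E_j(0)\le E_{M'}(\gamma)+O(\sqrt\gamma).
\]
Use \eqref{eq:chord} at rate $\delta'$ and let $\gamma\to0$. This gives $\mathrm{MMSE}\le\wt m(s_+(\delta'))$. As $\delta'\uparrow\delta$, every limit point of $s_+(\delta')$ minimizes $P$ at rate $\delta$, and so is at least $s_-$. \qed

\section{Proof of Lemma~\ref{lem:real}}\label{app:real}

We first build a mixture of finitely many classes in which the class is known. We then encode the class in the signal itself.

\textbf{Step 1: finitely many classes.} Restrict $\pi$ to a large compact subset of $\{a\ne0\}\times\R$, on which it is finite because $G(0)<\infty$. The discarded part $G_1$ of $G$ is nonincreasing, and $G_1(0)$ can be made arbitrarily small. The slopes of $sG_1(s)$ are at most $G_1(0)$, so we still have a template. The function $\wt G$ changes by at most $G_1(0)$.

On the compact set, $m_{a,L}(s)$ and $(sm_{a,L}(s))'$ are jointly continuous and bounded in absolute value by $Ce^{-cs}$. The function $\wt m_{a,L}(s)$ is also jointly continuous, since translation of $p$ is continuous in $L^1$. We can therefore replace $\pi$ by a finitely supported measure, with arbitrarily small uniform changes of $(sG)'$ on $[0,\infty)$ and of $\wt G$ on $[0,t]$.

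\textbf{Step 2: replacing the constant $\Delta_0$.} Let $U$ be uniform on $[-1,1]$ and put $F(\gamma)=\gamma\mmse(U\mid\sqrt\gamma U+Z)$. Then $F'(0)=1/3$. For this prior, $V_\gamma$ in \eqref{eq:slope} is the variance of a standard Gaussian conditioned on an interval of length $2\sqrt\gamma$, so $0<V_\gamma<1$.

For $\gamma\ge1$, the observation lies within distance $1$ of $\sqrt\gamma$ with probability at least $c/\sqrt\gamma$. The interval then has length at least $2$ and an endpoint in $[-1,1]$, so $V_\gamma$ lies in a fixed compact subset of $(0,1)$. By \eqref{eq:slope} and continuity,
\[
F'(\gamma)\ge c(1+\gamma)^{-3/2}\qquad(\gamma\ge0).
\]

Replace $\Delta_0$ by a class distributed as $bU$, with weight $3\Delta_0/b^2$ and $0<b\le1$. Its contribution to $(sG)'$ is $3\Delta_0F'(b^2s)$. This tends to $\Delta_0$ locally uniformly as $b\to0$. It is also at least $c(1+s)^{-3/2}$ uniformly in $b$, which dominates the two-point classes for large $s$. Its contribution to $\wt G$ tends to $\Delta_0$ uniformly on $[0,t]$, again by continuity of translation in $L^1$.

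Fix a small $b$ and divide all weights by their total $\nu$. We obtain a variable $X_0$, bounded by some $B$, and a class label $J\in\{1,\dots,n\}$. The error curves $m_0,\wt m_0$ with $J$ known satisfy
\begin{equation}\label{eq:label}
(sm_0(s))'\ge c(1+s)^{-3/2}\quad(s\ge0),\qquad
|\nu s\wt m_0(s)-s\wt G(s)|\le\zeta/4\quad(s\le t).
\end{equation}
Splitting classes into identical copies does not affect \eqref{eq:label}. So we may assume that each class has probability at most $p_0$, for any chosen $p_0>0$.

\textbf{Step 3: hiding the label.} Our prior is $X=X_0+2^JR$, with $R$ large. Let $K\ge3$ and $s_1=(KB)^{-2}$. We choose $K$, then $p_0$, then $R$.

\emph{The range $s\le s_1$.} Put $r_j=2^jR\sqrt s$. The set $\{0\}\cup\{r_j:r_j\ge K\}$ has gaps of at least $K$. Estimate $\sqrt sX$ by the point of this set at distance less than $K/2$ from $Y_s$, or by $Y_s$ itself if there is none.

The error is always at most $|Z|+K/2$. It is at most $2/K$ if $|Z|\le K/4$ and $r_J\notin(1/K,K)$. At most $2\log_2K+1$ labels have $r_j\in(1/K,K)$. Since $\E V_s^2$ is at most the fourth moment of the error of any estimator,
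\[
\E V_s^2\le(2/K)^4+\E\big[(|Z|+K/2)^4;\,|Z|>K/4\big]+p_0(2\log_2K+1)\,\E(|Z|+K/2)^4=:\epsilon .
\]
This bound does not depend on $R$. Choose $K$ large and then $p_0$ small, so that
\[
\epsilon<\zeta/\nu\qquad\text{and}\qquad\nu\sqrt\epsilon+s_1G(0)\le\zeta/2 .
\]
As $s\wt m(s)\le sm(s)=\E V_s\le\sqrt\epsilon$, we get $|\nu s\wt m(s)-s\wt G(s)|\le\zeta/2$ on this range.

\emph{The range $s\ge s_1$.} For $R\ge2B$, the label can be decoded from $Y_s$ with error probability at most $2e^{-R^2s/8}$. Revealing $J$ thus changes the posterior of $X$ by at most $4e^{-R^2s/8}$ in expected total variation, with or without SI. Given $J$, the shift can be subtracted from both observations, and the error curves are $m_0$ and $\wt m_0$.

Since $|X|\le CR$, identity \eqref{eq:slope} gives
\[
|(sm)'-(sm_0)'|+|\wt m-\wt m_0|\le CR^4(1+s)e^{-R^2s/8},
\]
with $C$ independent of $R$ and $s$. For large $R$, \eqref{eq:label} then yields $(sm)'>0$ on $[s_1,\infty)$ and $|\nu s\wt m-s\wt G|\le\zeta/2$ on $[s_1,t]$. Taking $\Delta=\zeta/(2\nu t)$ proves the approximation in the lemma.

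\emph{Admissibility.} Fix any noise level and any rate $\delta'\ge\zeta/\nu$. At a solution of $\Psi(s)=\delta'$ with $s\le s_1$, identity \eqref{eq:slope} gives $s\Psi'(s)=\delta'-\E V_s^2>0$. For $s\ge s_1$, we have just shown that $\Psi'(s)>0$. Every crossing of the level $\delta'$ is strictly upward, so there is exactly one. By Lemma~\ref{lem:bayes}, standard AMP is Bayes-optimal. \qed

\section{Proof of Lemma~\ref{lem:lehmann}}\label{app:lehmann}

We use the standard representation of squared error by threshold losses (see \cite{Ehm}):
\[
(x-\widehat x)^2=2\int\big[(x-v)_+\mathbf 1\{\widehat x\le v\}+(v-x)_+\mathbf 1\{\widehat x>v\}\big]\,dv .
\]
For each $v$, the expected integrand is minimized over all binary tests by asking whether the posterior mean exceeds $v$. It therefore suffices to compare the two channels for each $v$.

For $W_2$, log-concavity makes the posterior mean nondecreasing in the observation. The optimal test has the form $X+W_2>c$. For $W_1$, use the test $X+W_1>v+T(c-v)$, or the same constant test if $c$ is infinite.

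If $x>v$ and $x+W_2>c$, then $T(W_2)>T(c-x)\ge T(c-v)-(x-v)$. If $x<v$ and $x+W_2\le c$, then $T(W_2)\le T(c-x)\le T(c-v)+(v-x)$. So the second test is correct whenever the first one is. \qed

\section{Proof of Corollary~\ref{cor:gauss}}\label{app:gauss}

(i) Gaussian noise has $\Gamma=1$ by Theorem~\ref{thm:cond}. Conversely, if $\Gamma(W)=1$, then Theorem~\ref{thm:lower} gives $D(a)=\tau a^2/2$ for a constant $\tau$. Finiteness of $D$ implies that $p>0$ almost everywhere.

The negative part of $\varphi$ satisfies $\varphi^-\le p$, so $\E\varphi^-(W+a)<\infty$ for almost every $a$. Since $\varphi^-(W)\le\varphi^-(W+a)+\ell_a^+$, we get $\E\varphi^-(W)<\infty$. Finite variance gives $\E\varphi^+(W)<\infty$. Hence
\[
\E\varphi(W+a)=\E\varphi(W)+\tau a^2/2=\E\varphi_0(W+a)\qquad(a\in\R)
\]
for a quadratic polynomial $\varphi_0$. Integrate over $a\in[v-R,v+R]$, where $\Pr(|W|\le R-1)\ge\frac12$, and use $\int\varphi^-\le1$. This gives $\int_v^{v+1}|\varphi|=O(1+v^2)$.

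Let $g$ be the convolution of $\varphi-\varphi_0$ with a smooth compactly supported function. Then $g(v)=O(1+v^2)$, and $g$ integrates to zero against every translate of $p$. Beurling's extension of Wiener's theorem \cite{RS} states that the translates of a function in $L^1((1+|v|)^2dv)$ span a dense subspace if its Fourier transform has no real zero. Thus $g=0$ for every such convolution, and $\varphi=\varphi_0$ almost everywhere.

(ii) Let $W_v=W+\sqrt vZ$ have density $e^{-\varphi_v}$. Then $\varphi_v'(w)=\E[w-W\mid W_v=w]/v$. Jensen's inequality, applied to $\E[e^{(w-W)^2/(2v)}\mid W_v=w]=e^{\varphi_v(w)}/\sqrt{2\pi v}$, gives
\[
(\varphi_v')^2\le\frac2v\Big(\varphi_v-\frac12\log(2\pi v)\Big).
\]
So the square root of the bracket is Lipschitz. It follows that the divergence for $W_v$ is finite and equals $\varphi_v(a)+O(1+|a|)$.

If $\Gamma(W_v)=1$, then Theorem~\ref{thm:lower} shows that this divergence equals $\tau_va^2/2$. Hence $\varphi_v(w)\sim\tau_vw^2/2$ as $|w|\to\infty$. Letting $a\to0$ in \eqref{eq:sym} shows that $\tau_v$ is also the Fisher information of $W_v$.

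Suppose this happens for two values $v<v'$. Convolving the tail asymptotics with a Gaussian gives $1/\tau_{v'}=1/\tau_v+v'-v$. This is equality in Stam's inequality for the Fisher information of a sum of independent variables, which holds only for Gaussian summands \cite{Blachman}. So $W_v$ is Gaussian, and hence so is $W$. \qed

\end{document}
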